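# The Quantum Memory Cost of Optimal Min-Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-entropy of a $d$-dimensional quantum state can be estimated to additive error $\varepsilon$ from $\Theta(d^2/\varepsilon^2)$ copies. The estimator behind this bound, weak Schur sampling, stores about $d^2$ qubits. We show that this much memory is essentially unavoidable. Consider estimators that receive the copies one at a time, keep $M$ qubits and unlimited classical memory, and succeed with probability $2/3$. For $\varepsilon\le 1/200$ and $1\le M\le d^2/\operatorname{polylog}(d/\varepsilon)$, they need $\Omega(d^2\log(d^2/M)/\varepsilon^2)$ copies. We give a matching estimator when, in addition, $M\ge d\operatorname{polylog}(d/\varepsilon)$.

## 1 Introduction

The min-entropy of a quantum state $\rho$ on $\mathbb C^d$ is
$$\mathrm S_\infty(\rho)=-\log\|\rho\|,$$
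where $\|\cdot\|$ is the operator norm and logarithms are natural. It governs single-shot tasks such as randomness extraction [KRS09] and deterministic entanglement concentration [MK01].

Wang [Wan26] recently determined the cost of estimating it, building on [OW17, AK26]. At additive error $\varepsilon$ and constant confidence, a distribution on $d$ symbols requires $\Theta(d\log(d)/\varepsilon^2)$ samples, whereas a quantum state requires $\Theta(d^2/\varepsilon^2)$ copies. The classical logarithm comes from taking the largest of $d$ noisy counts. It disappears in the quantum bound, which is attained by weak Schur sampling. That measurement can be performed as the copies arrive, using $O(d^2\log(d/\varepsilon))$ qubits [BCH06, CM23]. We ask how far this memory can be reduced.

An *$M$-qubit estimator* receives a fixed number $m$ of copies in sequence. Between arrivals it keeps a quantum register $Q$ of dimension at most $2^M$ and a classical record of any size. At each arrival it applies an arbitrary instrument from $Q\otimes\mathbb C^d$ to $Q$, chosen according to the record, and appends the outcome to the record. Its output is a function of the final record. The register may remain coherent for the whole run. Throughout, $L=\log(d/\varepsilon)$, and $C$ is a sufficiently large absolute constant.

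**Theorem 1.1 (Memory lower bound).** *Let $0<\varepsilon\le1/200$ and $1\le M\le d^2/L^C$. An $M$-qubit estimator that approximates the min-entropy of every $d$-dimensional state within $\varepsilon$, with probability at least $2/3$, must use*
$$\Omega\!\left(\frac{d^2}{\varepsilon^2}\log\frac{d^2}{M}\right)$$
*copies.*

So the sample complexity in [Wan26] cannot be reached with $d^2/L^C$ qubits, and with $d^{1.99}$ qubits the full factor $\log d$ returns. A much smaller memory suffices once this logarithm is paid.

**Theorem 1.2 (Optimal memory–sample tradeoff).** *Let $0<\varepsilon\le 1/200$ and $dL^C\le M\le d^2/L^C$. At error $\varepsilon$ and success probability $2/3$, the optimal number of copies for an $M$-qubit min-entropy estimator is*
$$\Theta\!\left(\frac{d^2}{\varepsilon^2}\log\frac{d^2}{M}\right).$$

Lower bounds against persistent quantum memory were developed for estimating observables in [CCHL21, CGY24, TS26]. Their general bounds deteriorate polynomially in the dimension $2^M$, whereas here $M$ itself is polynomial in $d$. Tradeoffs for measurements on separate batches of copies [CLL24] do not cover a register that is never reset. In the range of Theorem 1.2, the best earlier lower bound we know is the $\Omega(d^2/\varepsilon^2)$ of [Wan26]. A related logarithm appears in the number of matrix–vector queries needed for principal component analysis [SER18].

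Our lower bound moves the top eigenvalue along a path that preserves low-order moments. The closest precedent is Liu's single-copy lower bound for moment estimation [Liu26], which uses such a path, Gaussian vectors and matrix chains; see also [FOW26] for moment matching. The new ingredient is a bound on chains of length $\Theta(\log d)$ in the presence of quantum memory. A chain visits the copies in some order, and we show that each change of direction in time costs a power of $M/d^2$. Few orders have few changes of direction, and this produces the logarithm.

**Remark 1.1 (Scope).** We do not claim tightness for $M<dL^C$, and a polylogarithmic window around $M=d^2$ is not covered. For failure probability $\delta<1/3$, Theorem 1.1 still applies and repetition costs a factor $O(\log(1/\delta))$. The optimal dependence on $\delta$ is left open. We count copies and memory, not gates.

Note that $1\le d^2/L^C$ and $L>5$. By enlarging $C$ we may therefore assume that $d$ and $L$ exceed any fixed constant.

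## 2 Upper Bounds

The estimator searches for a subspace of dimension
$$b=\lfloor M/(dL^6)\rfloor$$
on which $\rho$ nearly attains its norm $p_1=\|\rho\|$. It then applies weak Schur sampling inside that subspace. The search is a noisy subspace iteration in the style of [Oja82, MCJ13, AL17]. In the range of Theorem 1.2, $L^2\le b\le d/L^6$.

**Theorem 2.1.** *Under the hypotheses of Theorem 1.2, there is an $M$-qubit estimator using $O(d^2\log(d/b)/\varepsilon^2)=O(d^2\log(d^2/M)/\varepsilon^2)$ copies.*

The proof uses one known fact and three propositions.

**Lemma 2.2 ([Wan26, Proposition 3.3 and its proof], based on [OW16, BLM00]).** *Let $\Lambda$ be the first row of the Young diagram obtained by weak Schur sampling from $s$ copies of a state with eigenvalues $q_1\ge q_2\ge\cdots$. It is distributed as the length of the longest nondecreasing subsequence of $s$ independent letters with law $q$. Moreover, $\mathbb E\Lambda\le sq_1+2\sqrt{2s}$, and for $z>0$,*
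$$\Pr[|\Lambda-\mathbb E\Lambda|\ge z]\le2\exp\left(-\frac{z^2}{2(\mathbb E\Lambda+z/3)}\right).$$

We first measure one block of $\rho$, using Gaussian pointers as in [AK65].

**Proposition 2.3.** *Let $P$ be a known projector of rank $b$, and let $\tau\in[1/d,2]$. With $t=\lceil d/\tau\rceil$ copies and $O(db\log d)$ qubits, one can output a matrix $G=(I-P)GP$ with the following property. If $p_1\le\tau$, the error $\Delta=G-(I-P)\rho P/\tau$ satisfies*
$$\mathbb E\exp\big(\theta\operatorname{Re}\operatorname{tr}(Y^\dagger\Delta)\big)\le e^{8\theta^2/d}\tag{1}$$
*for all $|\theta|\le d$ and all $Y=(I-P)YP$ with $\|Y\|_F=1$.*

*Proof.* Let $\mathcal V$ be the real space of matrices $Y+Y^\dagger$ with $Y=(I-P)YP$, equipped with the Frobenius inner product. Prepare a pointer with positive wavefunction $\phi\in L^2(\mathcal V)$, where $\phi^2$ is the centered Gaussian density with covariance $I/(4d)$. Controlled on the pointer position $S$, apply $e^{iS}$ to each copy and discard the copy. At the end, measure the pointer momentum $\pi\in\mathcal V$.

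After $j\le t$ copies, the pointer lies in the span of $\phi$ times products of $j$ entries of $e^{iS}$. The matrix $e^{iS}-I$ has rank at most $2b$, so it factors into two matrices with $4db$ entries in total. The products are polynomials of degree at most $2t$ in these entries. A register of dimension $(2t+1)^{4db}$ therefore implements the procedure exactly.

Define $A_S(Y)=\int_0^1e^{-iwS}Ye^{iwS}dw$. Its average over $S$ commutes with conjugation by unitaries that commute with $P$. By Schur's lemma, $\mathbb EA_S(Y)=\gamma Y$ on the block $Y=(I-P)YP$, where $\gamma$ depends only on $d$ and $b$. The law of $S$ is symmetric and $\mathbb ES^2\preceq I/4$. Hence $\gamma$ is real, and for $\|Y\|_F=1$,
$$\gamma=\mathbb E\int_0^1\langle Y,\cos(w\operatorname{ad}_S)Y\rangle\,dw\ge1-\tfrac12\mathbb E\|[S,Y]\|_F^2\ge\tfrac12 .$$
We output $G=(I-P)\pi P/(\gamma t\tau)$.

Put $O=(Y+Y^\dagger)/\sqrt2$ and let $|u|\le1$. Plancherel's theorem and the contour shift $S\mapsto S-iuO$ give
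$$\mathbb Ee^{2u\langle\pi,O\rangle}=e^{2du^2}\,\mathbb E_S\big[(\operatorname{tr}\rho\, U^\dagger U)^t\big],\qquad U=e^{iS+uO}.$$
By the Dyson series, $U=e^{iS}(I+uA_S(O)+R)$ with $\|A_S(O)\|_F\le1$ and $\|R\|_1\le u^2$. Thus
$$\operatorname{tr}\rho\, U^\dagger U\le1+2uf(S)+6\tau u^2,\qquad f(S)=\operatorname{tr}\rho A_S(O).$$
The function $f$ is $\tau$-Lipschitz and has mean $\gamma\operatorname{tr}\rho O$. Gaussian concentration and $d\le t\tau\le2d$ yield
$$\mathbb E\exp\big(2u(\langle\pi,O\rangle-t\gamma\operatorname{tr}\rho O)\big)\le e^{16du^2}.$$
Taking $u=\theta/(2\sqrt2\gamma t\tau)$ proves (1). ∎

By (1), each $\operatorname{Re}\operatorname{tr}(Y^\dagger\Delta)$ has mean zero and variance at most $16/d$. Also, for a fixed unit vector $v$, a union bound over nets shows that with probability at least $1-2e^{-b}$,
$$\|\Delta\|=O(1),\qquad\|\Delta^\dagger v\|=O(\sqrt{b/d}).\tag{2}$$

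Start from a Haar-random projector $P_0$ of rank $b$. Given $P_j$, obtain $G_j$ from Proposition 2.3 and set
$$P_{j+1}=e^{\eta A_j}P_je^{-\eta A_j},\qquad A_j=G_j-G_j^\dagger.$$
All the projectors are stored classically.

**Proposition 2.4.** *There are $\eta=\Theta(\varepsilon)$ and $T=O(\log(d/b)/\varepsilon^2)$ such that the following holds whenever $p_1\le\tau\le2p_1$. With probability at least $0.9$, at least a $1/(20L)$ fraction of the indices $j<T$ satisfy $\|P_j\rho P_j\|\ge(1-\varepsilon/4)p_1$.*

*Proof.* Let $v$ be a top unit eigenvector of $\rho$. Put
$$r_j=\|P_jv\|,\qquad g_j=(p_1-\|P_j\rho P_j\|)/\tau\in[0,1],\qquad\beta=\sqrt{b/d}.$$
Suppose that $r_j\ge\beta/4$ and that (2) holds at step $j$. Since $\|P_j\rho(I-P_j)v\|\le p_1r_j$, we have $\|A_j\|=O(1)$ and $\|A_jv\|=O(r_j)$. With $u=P_jv/r_j$, Taylor's theorem gives
$$r_{j+1}\ge\operatorname{Re}\langle u,e^{-\eta A_j}v\rangle\ge r_j\big(1+\eta g_j+\eta\xi_j-O(\eta^2)\big),$$
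where $\xi_j=\operatorname{Re}\langle u,\Delta_j^\dagger v\rangle/r_j=O(1)$. So there is an absolute constant $C_1\ge1$ such that, for $\eta\le1/C_1$,
$$\log r_{j+1}\ge\log r_j+\eta g_j+\eta\xi_j-C_1\eta^2.\tag{3}$$
Take $\eta=\varepsilon/(16C_1)$ and $T=\lceil\log(d/b)/(C_1\eta^2)\rceil$.

Define $\xi_j$ by the same formula whenever $r_j\ge\beta/4$, and as zero otherwise. These are martingale differences of variance at most $256/b$. With probability at least $0.9$, three events hold together:

- $r_0\ge\beta/2$, by Chebyshev's inequality.
- The bounds (2) hold at every step, by a union bound.
- Every partial sum of the $\eta\xi_j$ lies in $[-0.1,0.1]$, by Kolmogorov's inequality.

Indeed, the total failure probability is $O(Te^{-b}+L/b)$, and $b\ge L^2$.

Call $j$ good if $g_j\le\varepsilon/8$. Good indices satisfy the claimed inequality, and all others have $\eta g_j\ge2C_1\eta^2$. Suppose there are fewer than $0.1/(C_1\eta^2)$ good indices. Induction using (3) shows that $r_j\ge\beta/4$ throughout and that
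$$\log(r_j/r_0)\ge C_1\eta^2j-0.3.$$
At $j=T$ this gives $r_T>1$, which is impossible. The good fraction is therefore at least $0.1/(C_1\eta^2T)\ge1/(20L)$. ∎

**Proposition 2.5.** *Given a projector $P$ of rank $b$, one can use $n$ copies and $O(b^2\log(n+1))$ qubits to output $\hat q$ with $\mathbb E\big|\hat q-\|P\rho P\|\big|\le4\sqrt{bp_1/n}$.*

*Proof.* Measure $\{P,I-P\}$ on each copy. Apply streaming weak Schur sampling [BCH06, CM23] to the copies found in the range of $P$, and output $\hat q=\Lambda/n$. The procedure stores one irreducible representation of $\mathrm U(b)$, of dimension at most $(n+1)^{b^2}$.

Let $q=\|P\rho P\|$ and $w=\operatorname{tr}P\rho\le bp_1$. In the description of Lemma 2.2, $\Lambda$ is at least the count of the most likely letter, which has law $\mathrm{Bin}(n,q)$. Conditioning on the number of retained copies gives $\mathbb E\Lambda\le nq+2\sqrt{2nw}$. Hence $\mathbb E|\Lambda-nq|\le2\sqrt{2nw}+\sqrt{nq}\le4\sqrt{nbp_1}$. ∎

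*Proof of Theorem 2.1.* Run the iteration for each $\tau=2^i/d$ with $0\le i\le\lceil\log_2d\rceil$. This takes $T\sum_\tau\lceil d/\tau\rceil=O(Td^2)$ copies, and one of the runs has $p_1\le\tau\le2p_1$.

From each run choose $\lceil60L\rceil$ projectors independently and uniformly. Apply Proposition 2.5 to each of these $O(L^2)$ projectors, with $n$ a large constant times $dbL^4/\varepsilon^2$. This takes $O(d^2/\varepsilon^2)$ further copies. By Markov's inequality, all the estimates have error at most $\varepsilon p_1/4$ with probability at least $0.9$.

Every projector satisfies $\|P\rho P\|\le p_1$. With probability at least $0.9-e^{-3}$, a chosen one satisfies $\|P\rho P\|\ge(1-\varepsilon/4)p_1$. So with probability at least $2/3$, the largest estimate is within $\varepsilon p_1/2$ of $p_1$, and its negative logarithm is within $\varepsilon$ of $\mathrm S_\infty(\rho)$. The memory used is $O(dbL)\le M$. ∎

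## 3 Lower Bounds

We now prove Theorem 1.1, which together with Theorem 2.1 gives Theorem 1.2. Its hypotheses are in force throughout, and we write $\mu=M/d^2\le L^{-C}$.

There is nothing to prove if $m>(d/\varepsilon)^3$, and $m=\Omega(d^2/\varepsilon^2)$ by [Wan26, Theorem 3.4]. After adding unused copies, at the cost of a constant factor, we may assume that $m$ is a power of two with $d^2\le m\le2(d/\varepsilon)^3$.

An *$M$-qubit test* is an $M$-qubit estimator with binary output. If $E$ is its acceptance operator, define
$$F(H)=\operatorname{tr}(E\rho_H^{\otimes m}),\qquad\rho_H=\frac1d\Big(I+H-\frac{\operatorname{tr}H}{d}I\Big).$$
Let $D$ be the matrix of differential operators $D_{ab}=\partial/\partial H_{ba}$, so that the derivative in direction $A$ is $\operatorname{tr}(AD)$. We write $D^k$ for its matrix power. The theorem will follow from a single estimate.

**Proposition 3.1.** *For every $M$-qubit test, every integer $1\le k\le L$, and every Hermitian $H$ with $\|H\|\le1/4$,*
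$$\|D^kF(H)\|_F\le\sqrt d\left(\frac{2^{18}m}{\log(1/\mu)}\right)^{k/2}.$$

### 3.1 The Hard Instances

*Proof of Theorem 1.1 from Proposition 3.1.* Put $k=\lfloor(\log d)/12\rfloor$, $K=k-1$ and $\nu=8K\cdot44^K$.

*A path of spectra.* For $s\in[1,2]$, define nodes $x_1(s),\dots,x_K(s)$ by
$$x_i(1)=\frac{i}{2K},\qquad\dot x_i=-\frac{\ell_i}{\nu},\qquad\ell_i=\prod_{j\ne i}\frac{s-x_j}{x_i-x_j}.$$
While every node is within $1/(8K)$ of its starting point, we have $|x_i-x_j|\ge|i-j|/(4K)$, and hence
$$|\ell_i|\le\frac{(8K)^{K-1}}{(i-1)!\,(K-i)!}<44^K.$$
The nodes then move at speed less than $1/(8K)$. So the solution exists on all of $[1,2]$, and the nodes stay in $(0,1)$.

Let $a_1(s),\dots,a_r(s)$ list $s$ once and each node $\nu$ times. Then $\sum_j|\dot a_j|\le r\le400^k\le\sqrt d$. Lagrange interpolation gives
$$\sum_j\dot a_ja_j^{l-1}=s^{l-1}-\sum_i\ell_ix_i^{l-1}=0\qquad(1\le l<k).\tag{4}$$

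*Random states.* Let $g_1,\dots,g_r\in\mathbb C^d$ be independent standard complex Gaussian vectors, and set
$$H_s=h\sum_ja_j(s)g_jg_j^\dagger,\qquad h=8\varepsilon/d.$$
Let $\mathcal G$ be the event that the Gram matrix $(g_i^\dagger g_j/d)$ is within $1/20$ of the identity in operator norm. Since $r\le\sqrt d$, it fails with probability $e^{-\Omega(d)}$. On $\mathcal G$, we have $\|H_s\|/(8\varepsilon s)\in[0.95,1.05]$ and $\operatorname{tr}H_s/d\le\varepsilon/10$. Therefore
$$\|H_s\|<1/8,\qquad d\|\rho_{H_1}\|\le1+8.4\varepsilon,\qquad d\|\rho_{H_2}\|\ge1+15.1\varepsilon.$$
The min-entropies at $s=1$ and $s=2$ lie in two fixed ranges more than $2\varepsilon$ apart. Thresholding the estimator gives a test with $F(H_1)\le1/3$ and $F(H_2)\ge2/3$ on $\mathcal G$.

To handle the Gaussian tails, take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $\|H\|\le1/8$ and to $0$ for $\|H\|\ge1/4$. Its partial derivatives of order $l\le k$ can be made at most $O(dk)^l$. For instance, convolve the indicator of $\|H\|\le3/16$ with $k$ product bump functions, each supported in a cube of half-width $1/(16dk)$ in orthonormal coordinates. Put $\widetilde F=\chi F$ and $\varphi(s)=\mathbb E\widetilde F(H_s)$. Then
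$$\varphi(2)-\varphi(1)\ge1/4.\tag{5}$$

*Differentiating along the path.* All derivatives below are evaluated at $H_s$. Gaussian integration by parts, $\mathbb E[\bar z\,\psi]=\mathbb E[\partial\psi/\partial z]$, gives
$$\mathbb E\,g_j^\dagger(D^l\widetilde F)g_j=\mathbb E\operatorname{tr}D^l\widetilde F+ha_j\,\mathbb E\,g_j^\dagger(D^{l+1}\widetilde F)g_j.$$
Apply this $k-1$ times to $\varphi'=h\sum_j\dot a_j\mathbb E\,g_j^\dagger(D\widetilde F)g_j$. The trace terms cancel by (4), leaving
$$\varphi'(s)=h^k\sum_j\dot a_ja_j^{k-1}\,\mathbb E\,g_j^\dagger(D^k\widetilde F)g_j.$$

On $\mathcal G$, we have $\|g_j\|^2\le2d$ and $D^k\widetilde F=D^kF$. Everywhere, the Leibniz rule gives $\|D^k\widetilde F\|\le(dm)^{O(k)}=e^{O(L^2)}$. Since $d\ge L^{C/2}$, the complement of $\mathcal G$ contributes at most $1$ to each expectation. Proposition 3.1 now gives
$$|\varphi'(s)|\le3d^2\left(\frac{2^{26}\varepsilon^2m}{d^2\log(1/\mu)}\right)^{k/2}.$$
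As $d^2\le e^{26k}$, comparison with (5) shows that $m=\Omega(d^2\log(1/\mu)/\varepsilon^2)$. ∎

### 3.2 What a Small Memory Can Retain

We may assume that each instrument of the test has finitely many outcomes. Carathéodory's theorem, applied one step at a time, achieves this without changing $E$. By enlarging the record, we may also assume that each outcome has one Kraus operator and that $Q$ starts in a pure state.

Run the test on $I/d$, with copy $i$ maximally entangled with a reference qudit $R_i$. We write $|\Phi\rangle$ for the maximally entangled unit vector and $\Phi$ for its projector. Let $Z^i$ be the $d\times d$ matrix with operator entries
$$Z^i_{ab}=\big(|a\rangle\langle b|-\delta_{ab}I/d\big)_{R_i}.$$
For such matrices, $(O^\dagger)_{ab}=(O_{ba})^\dagger$.

Fix an interval of $t$ times, where $t$ is a power of two with $d\sqrt M\le t\le m$, and fix the record preceding it. Number the times in the interval $1,\dots,t$. Let $R=R_1\cdots R_t$ and $J=\sum_{i=1}^tZ^i$. For a record $x$ produced during the interval, let $V_x:Q\to R\otimes Q$ be the corresponding Kraus operator.

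**Proposition 3.2.** *Let $\kappa=C_0\mu^{1/8}\log m$, for a suitable absolute constant $C_0\ge1$. There are matrices $B^x$, whose entries act on $R$, such that $J=B^x+(B^x)^\dagger$ for every $x$ and*
$$\sum_{x,a,b}\|B^x_{ab}V_x\psi\|^2\le\kappa td\,\|\psi\|^2\qquad\text{for all }\psi\in Q.\tag{6}$$

For comparison, replacing $B^x$ by $J$ on the left gives $t(d-1/d)\|\psi\|^2$, because $R$ is maximally mixed on average. Since $\kappa\le1$ for large $C$, the triangle inequality shows that $(B^x)^\dagger$ satisfies (6) with $4$ in place of $\kappa$.

The proof needs two lemmas.

**Lemma 3.3 (Fawzi–Renner [FR15], trace-norm form).** *For every finite-dimensional state $\sigma_{XYW}$, there is a channel $\mathcal R:W\to YW$ such that $\|\mathcal R(\sigma_{XW})-\sigma_{XYW}\|_1\le2\sqrt{I(X:Y|W)_\sigma}$.*

**Lemma 3.4.** *Let $A$ be a set of qudits, and let $\Lambda_A$ be the observable giving the first row of their Young diagram. For another qudit $0$, the operator $\Theta=\sum_{j\in A}d\,\Phi_{0j}$ commutes with $\Lambda_A$, and $0\preceq\Theta\preceq d+\Lambda_A$. Moreover, $\Lambda_{A\cup A'}\preceq\Lambda_A+\Lambda_{A'}$ for disjoint $A,A'$.*

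*Proof.* Let $\mathrm U(d)$ act on qudit $0$ by the dual representation. The quadratic Casimir operator has value $c(\lambda)=\sum_a\lambda_a(\lambda_a+d+1-2a)$ at highest weight $\lambda$. On the sector where $A$ has type $\lambda$, the Casimir operator of the joint system is $c(\lambda)+d-2\Theta$. By Pieri's rule, the joint highest weights have the form $\lambda-e_a$. So the eigenvalues of $\Theta$ have the form $\lambda_a+d-a$. The last claim holds because weights add under tensor products. ∎

*Proof of Proposition 3.2.* First fix a state $\Omega$ of $Q$ at the start of the interval, and purify it with $M$ further qubits. Let $p_x$ be the probability of $x$, and let $\omega_x$ be the resulting state of $R$. We claim that
$$W:=\sum_xp_x\sum_{a,b}\operatorname{tr}\big(\sqrt{\omega_x}J_{ab}\sqrt{\omega_x}J_{ba}\big)\le\kappa td.\tag{7}$$
A single-copy quantity of this form also appears in [TS26].

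Purify each $\omega_x$ by the vectorization of $\sqrt{\omega_x}$ on $R\otimes R'$, and keep $x$ in a classical register. Write $\langle\cdot\rangle$ for expectations in the resulting state. Then
$$W=\sum_{i,j}\langle\Gamma_{ij}\rangle,\qquad\Gamma_{ij}=d\,\Phi_{R_iR'_j}-I/d,\qquad\langle\Gamma_{ij}\rangle=\langle\Gamma_{ji}\rangle.$$
The marginals on $R$ and on $R'$ are maximally mixed. Conditioned on the record up to any time $u$, two further facts hold:

1. The system $R_{>u}$ is maximally mixed.
2. The system $R'_{\le u}$ is supported on a subspace of dimension at most $4^M$. Its mutual information with any system is therefore at most $3M$.

For the second fact, note that at time $u$ the system $R_{\le u}$ is purified by $2M$ qubits. Later outcomes cannot enlarge its support, and $R'_{\le u}$ has the complex conjugate support.

Let $t_0$ be the least power of two that is at least $d\sqrt M$. Halve the interval repeatedly until the blocks have length $t_0$. Each pair $(i,j)$ is either separated by one of these splits or lies in one final block.

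*Separated pairs.* Consider a split into an earlier half $A$ and a later half $A'$, each of length $s\ge t_0$. Let $y$ be the record up to the end of $A$. For $i\in A'$, put
$$Y_i=\sum_{j\in A}\Gamma_{ij},\qquad I_i=I(R_i:R'_A|y).$$
The qudits $R_i$ are independent given $y$, so the two facts imply $\sum_{i\in A'}I_i\le3M$.

Let $\Lambda_A$ refer to the qudits $R'_A$. By Lemma 2.2, $\Lambda_A>s/d+4\sqrt s+d$ with probability at most $2e^{-d/4}$. Put $z=2d+4\sqrt s$ and $\widehat Y_i=\min(Y_i,z)$. Lemma 3.4 and $s\le m\le e^{d/8}$ give
$$\langle Y_i\rangle\le\langle\widehat Y_i\rangle+2(d+s)e^{-d/4}\le\langle\widehat Y_i\rangle+1.$$

In the product of the marginals on $R_i$ and on $R'_Ay$, the observable $Y_i$ has mean zero and second moment at most $s$. For $0<\theta\le1/z$, the expectation of $e^{\theta\widehat Y_i}$ in that state is thus at most $1+\theta^2s$. The Gibbs variational principle and the Golden–Thompson inequality give $\theta\langle\widehat Y_i\rangle\le I_i+\theta^2s$. Taking $\theta=\min(1/z,\sqrt M/s)$,
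$$\sum_{i\in A'}\langle Y_i\rangle\le3Mz+4s\sqrt M+s=O(s\sqrt M),$$
where we used $s\ge d\sqrt M\ge M$. All the splits together contribute $O(\sqrt\mu\,td\log m)$ to $W$.

*Pairs in one block.* Let $A$ be a block of length $s=t_0$. For $i\in A$, put
$$\Theta_i=\sum_{j\in A}d\,\Phi_{R_iR'_j},\qquad\eta_i=I(R_i:R'_A\,|\,x,R_{<i}).$$
The chain rule and the second fact, with $u=t$, give $\sum_{i\in A}\eta_i\le3M$.

We use the extension argument of Li and Winter [LW18]. Let $q=\lceil\mu^{-1/8}\rceil$, and apply the channel of Lemma 3.3 to the system $(x,R_{<i})$ $q$ times in succession. This produces $q$ replicas of $R'_A$. By the triangle inequality, the joint state of $R_i$ and any one replica is within $2q\sqrt{\eta_i}$ of the true state of $R_iR'_A$ in trace norm.

Let $P=\mathbf 1[\Lambda_A\le d/q]$. The sum of $P\Theta_i$ over all replicas is at most $2d$. To see this, fix the value of $P$ on each replica and apply Lemma 3.4 to the union of the replicas with $P=1$. Since also $0\preceq P\Theta_i\preceq2d$, we obtain
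$$\langle P\Theta_i\rangle\le2d/q+2dq\sqrt{\eta_i}.$$
For the remaining part, $(I-P)\Theta_i\preceq(q+1)\Lambda_A$, and $\langle\Lambda_A\rangle\le5\sqrt s$ by Lemma 2.2. Consequently,
$$\sum_{i,j\in A}\langle\Gamma_{ij}\rangle\le sd\left(\frac2q+2q\sqrt{\frac{3M}s}+\frac{10q\sqrt s}d\right)=O(\mu^{1/8}sd).$$
Summing over the blocks proves (7).

*The splitting.* This step follows the optimization over purifications used in quantum metrology [FI08]. Diagonalize $\omega_x=\sum_uw_u|u\rangle\langle u|$ and define
$$\langle u|B^x_{ab}|v\rangle=\frac{w_u}{w_u+w_v}\langle u|J_{ab}|v\rangle,$$
reading $0/0$ as $1/2$. Then $J=B^x+(B^x)^\dagger$. Since $w_vw_u^2/(w_u+w_v)^2\le\frac12\sqrt{w_uw_v}$,
$$\sum_{x,a,b}\|B^x_{ab}V_x\sqrt\Omega\|_F^2\le W/2\le\kappa td/2.$$
For an arbitrary splitting $(B^x)$, the left side is linear in $\Omega$ and convex in $(B^x)$. The states $\Omega$ form a compact convex set. Sion's minimax theorem therefore gives a single splitting for which the left side is at most $\kappa td$ for every $\Omega$. ∎

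### 3.3 Bounding the Chains

For large $C$, we have $\kappa\le\min\{\mu^{1/16},(5k)^{-160}\}$. Choose a power of two $T\in[\kappa^{-1/5},2\kappa^{-1/5}]$, and divide the $m$ times into $T$ intervals of length $t=m/T$. Then $T\ge k^2$ and $t\ge d^2\mu^{1/40}/2\ge d\sqrt M$.

Proposition 3.2 splits the matrix $J$ of each interval as $B+B^\dagger$, where $B$ is controlled by the record up to the end of that interval. The entries of $B$ commute with all later steps of the test, and with the entries of the matrices $Z^i$, $B$ and $B^\dagger$ of other intervals.

Let $\Psi$ be the final pure state of the record, the references and $Q$, with the record kept coherently. Let $\Pi$ project onto the accepting records. Since $\rho_H$ is affine in $H$,
$$(D^kF(0))_{ab}=\sum_{\mathbf i}\langle\Psi|\Pi Z^{\mathbf i}_{ab}|\Psi\rangle,\qquad Z^{\mathbf i}=Z^{i_1}Z^{i_2}\cdots Z^{i_k},\tag{8}$$
where $\mathbf i$ ranges over the $k$-tuples of distinct times. For a matrix $O$ whose entries commute with $\Pi$, define
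$$[O]^2=\sum_{a,b}|\langle\Psi|\Pi O_{ab}|\Psi\rangle|^2,\qquad\|O\|_\Psi^2=\sum_{a,b}\|O_{ab}\Psi\|^2.$$
By Cauchy–Schwarz,
$$[O]\le\min\{\|O\|_\Psi,\|O^\dagger\|_\Psi\}.\tag{9}$$

The *pattern* of $\mathbf i$ records, for each $j<k$, which of $i_j$ and $i_{j+1}$ is earlier. A position $j$ is a *valley*, a *slope* or a *peak* if zero, one or two of its neighbors are earlier, respectively. A pattern with $p$ valleys has $p-1$ peaks.

**Lemma 3.5.** *Fix a pattern with $p$ valleys and a subset $S$ of its valleys. Assign distinct intervals to the positions in $S$. Assign to each other position $j$ a set $A_j$ of times outside these intervals. Let $\mathcal T$ be the set of tuples with this pattern that respect the assignments.*

*In $\sum_{\mathbf i\in\mathcal T}Z^{\mathbf i}$, each $j\in S$ contributes the factor $J$ of its interval. Replace that factor by $B$ or by $B^\dagger$, and put $\gamma_j=\kappa$ or $\gamma_j=4$ accordingly. The resulting matrix $O$ satisfies*
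$$\|O\|_\Psi^2\le d\,8^kk^{2p}\,|\mathcal T|\prod_{j\in S}\gamma_j.$$

*Proof.* We follow the test in time order, treating each assigned interval as one step. Position $j$ carries the matrix indices $a_{j-1},a_j$. It may be placed at an allowed step once the neighbors that the pattern requires to be earlier have been placed.

For a set $U$ of positions, consider all placements of exactly these positions in the steps so far. Let $N_U$ be their number, with a factor $t$ for each position in $S\cap U$. Let $\psi_U$ be the sum, over these placements, of the corresponding factors applied to the current state. An index shared by two positions in $U$ is summed over. An index belonging to only one position in $U$ is stored in an auxiliary register $\mathbb C^d$.

Assign the weight $w_j=8$ to a slope, $4k/d$ to a peak, $4kd$ to a valley outside $S$, and $\gamma_jd$ to a valley in $S$. We show by induction that
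$$\|\psi_U\|^2\le N_U\prod_{j\in U}w_j.\tag{10}$$
At the interval assigned to $j\in S$, position $j$ must be placed and no other can be. There (10) is preserved by (6), which remains valid in the presence of auxiliary registers.

At any other time $i$, a fresh pair $|\Phi\rangle$ arrives on $R_i$ and the input qudit. We have $Z^i_{ab}|\Phi\rangle=(I-\Phi)|ab\rangle/\sqrt d$. Before the next isometry of the test, the new vector is therefore
$$\psi_U\otimes|\Phi\rangle+(I-\Phi)\sum_jX_j\psi_{U\setminus\{j\}}.$$
The sum is over the positions $j\in U$ that can be placed now, and the two displayed terms are orthogonal. There are four kinds of maps $X_j$.

- For a valley, $X_j$ creates two index registers by appending $d^{-1/2}\sum_{a,b}|ab\rangle|ab\rangle$. So $\|X_j\|^2=d$.
- For a peak, $X_j$ moves two index registers into the fresh pair and multiplies by $d^{-1/2}$. So $\|X_j\|^2=1/d$.
- For a slope whose left neighbor is earlier, $X_j$ moves register $a_{j-1}$ into $R_i$ and maximally entangles the input qudit with a new register $a_j$. It is an isometry. For two such slopes $j\ne j'$, we have $\|X_j^\dagger X_{j'}\|\le1/d$, because the input qudit is maximally entangled with different registers.
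- For a slope whose right neighbor is earlier, the same holds with the two qudits, and the two indices, exchanged.

Apply Cauchy–Schwarz across the four kinds, and again among the valleys and among the peaks. For each kind of slope, use $1+k/d\le2$. This gives
$$\Big\|\sum_jX_j\psi_{U\setminus\{j\}}\Big\|^2\le\sum_jw_j\|\psi_{U\setminus\{j\}}\|^2.$$
Since $N_U$ increases by $\sum_jN_{U\setminus\{j\}}$, (10) is preserved.

At the end, for $U=\{1,\dots,k\}$, we have $\|\psi_U\|=\|O\|_\Psi$ and $N_U=|\mathcal T|$. The $p$ valleys and $p-1$ peaks leave a single factor $d$ in the product of the weights. ∎

*Proof of Proposition 3.1.* We begin with $H=0$. Fix a pattern with $p$ valleys, and let $N$ be the number of tuples having it. The positions split into at most $2p$ monotone runs. A tuple is determined by its set of times and the run receiving each time, so
$$N\le\binom mk(2p)^k\le(2epm/k)^k.\tag{11}$$
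Call a valley *isolated* in a tuple if no other position falls in its interval. Call the tuple *crowded* if fewer than $p/2$ of its valleys are isolated.

*Crowded tuples.* The times of a crowded tuple occupy at most $k-p/4$ intervals. When $k$ times are drawn without replacement, each lands in an already occupied interval with conditional probability at most $k/T$. Every set of $k$ times has equally many orderings with the given pattern. Hence there are at most $(k^2/T)^{p/4}N$ crowded tuples.

Group these tuples by their set of times and their set of isolated valleys. Lemma 3.5, with $S=\emptyset$, applies to each group. There are at most $2^p$ groups for each set of times. Different sets of times are orthogonal for $\|\cdot\|_\Psi$, because the references are maximally mixed and every $Z^i_{ab}$ is traceless. Thus
$$\Big[\sum_{\text{crowded}}Z^{\mathbf i}\Big]\le\sqrt{d\,8^kN}\,\Big(\sqrt2\,k\,(k^2/T)^{1/8}\Big)^p.\tag{12}$$

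*The other tuples.* By Möbius inversion over subsets of the valleys, their indicator function is
$$\sum_{|S|\ge p/2}c_S\,\mathbf 1[\text{all valleys in }S\text{ are isolated}],\qquad|c_S|\le2^p.$$
Fix $S$ and the intervals of its positions. The tuples in which these valleys are isolated form a set $\mathcal T$ as in Lemma 3.5. Expand $J=B+B^\dagger$ at every position in $S$, obtaining at most $2^p$ terms.

Taking the adjoint reverses the chain and exchanges $B$ with $B^\dagger$. So each term, or its adjoint, contains at least $p/4$ factors $B$. By (9) and Lemma 3.5, each term $O$ satisfies
$$[O]\le\sqrt{d\,8^k|\mathcal T|}\,(2k\kappa^{1/8})^p.$$
For fixed $S$, the sets $\mathcal T$ are disjoint and there are at most $T^p$ of them. Hence $\sum\sqrt{|\mathcal T|}\le\sqrt{T^pN}$. Summing also over the at most $2^p$ sets $S$,
$$\Big[\sum_{\text{not crowded}}Z^{\mathbf i}\Big]\le\sqrt{d\,8^kN}\,\big(16k\sqrt T\kappa^{1/8}\big)^p.\tag{13}$$

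*Summing over patterns.* By the choice of $T$, the bounds (12) and (13) add up to at most
$$\sqrt{d\,8^kN}\,(25k^2\kappa^{1/40})^p\le\sqrt{d\,8^kN}\,\kappa^{p/80}.$$
There are fewer than $2^k$ patterns. Using (8), (11) and $p\,\kappa^{p/(40k)}\le40k/(e\log(1/\kappa))$, we get
$$\|D^kF(0)\|_F\le2^k\sqrt d\,\max_{p\ge1}\left(\frac{16em}{k}\,p\,\kappa^{p/(40k)}\right)^{k/2}\le\sqrt d\left(\frac{2560\,m}{\log(1/\kappa)}\right)^{k/2}.$$

*General $H$.* If $\|H\|\le1/4$, then $\rho'=2\rho_H-I/d$ is a state. Form a new $M$-qubit test that replaces each arriving copy by $\rho'$ with probability $1/2$ and then runs the original test. Its function $F_1$ satisfies $F(H+A)=F_1(2A)$, so $D^kF(H)=2^kD^kF_1(0)$. The proposition follows because $\log(1/\kappa)\ge\frac1{16}\log(1/\mu)$. ∎
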